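\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}


\begin{document}

\title[Adaptive perturbations for cutters]{The Sharp Size of Adaptive Perturbations in the Block-Iterative Projection Method for Cutters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Censor, Reem and Zaknoon proved that the block-iterative projection method for $m$ continuous cutters converges, for arbitrary weights, under adaptive perturbations of order $r^2$, where $r$ is the current residual. We determine how much larger such perturbations may be. If every subfamily of the cutters has an error bound with a concave modulus $\omega$, then the method converges strongly in Hilbert space under perturbations of order $r^2/(\omega\circ\cdots\circ\omega)(r)$, with $m$ copies of $\omega$ for cutters and $m-1$ copies for orthogonal projections. For every $\omega$ both bounds are sharp up to a factor which depends only on $m$. In particular, a H\"older exponent $\gamma$ leads to the sharp exponents $2-\gamma^m$ and $2-\gamma^{m-1}$. Projections tolerate small relative errors if and only if every subfamily is boundedly linearly regular. The proof replaces Fej\'er monotonicity by a Lipschitz Lyapunov function built from all subfamilies at all scales. The same construction extends the G\"unt\"urk--Thao theorem on sums of displacements from subspaces to regular families of cutters.
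\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and contributions}

The block-iterative projection (BIP) method of Aharoni and Censor \cite{AC} seeks a common point of finitely many closed convex sets by moving towards a weighted average of the projections onto them. An unusual feature of its convergence theorem is that nothing is assumed about the weights. The iterates always converge, and the limit lies in every set which receives an infinite total weight.

Censor, Reem and Zaknoon \cite{CRZ} extended this theorem to continuous cutters $T_1,\dots,T_m$ on $\R^n$ with a nonempty common fixed point set $Q$. They also allowed perturbations which are \emph{adaptive}. In their scheme the contribution of $T_i$ at the iterate $x^k$ may carry an error of order $\|T_i(x^k)-x^k\|^2/\sigma$, where $\sigma>d(x^0,Q)$. This order is what their perturbed Fej\'er monotonicity lemma can absorb. It is restrictive, since it excludes even a fixed small relative error in the evaluation of a step.

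We ask \emph{how large an adaptive perturbation can be if convergence is to hold for all weights}. The answer depends on the geometry. Suppose that, for every subfamily, the distance to its common fixed point set is at most $\omega(r)$, where $r$ is the largest residual in the subfamily. A step of length $r$ taken at distance $\omega(r)$ from $Q$ reduces that distance by about $r^2/\omega(r)$, so one might expect this to be the tolerable order. But with unrestricted weights the iterates can linger near the fixed points of a subfamily, where steps are short, progress towards $Q$ is negligible, and errors accumulate. This can happen along a whole chain of subfamilies, and each link turns out to cost one more copy of $\omega$. Writing $\omega^{[N]}$ for the $N$-fold composition, the correct orders are
\begin{equation}\label{eq:orders}
\frac{r^2}{\omega^{[m]}(r)}\quad\text{for cutters},\qquad
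\frac{r^2}{\omega^{[m-1]}(r)}\quad\text{for orthogonal projections}.
\end{equation}

Theorem \ref{thm:main} shows that a small explicit multiple of \eqref{eq:orders} is tolerated, in any real Hilbert space and without continuity of the cutters. Theorem \ref{thm:sharp} shows, for every $\omega$, that a larger multiple, depending only on $m$, can destroy the conclusion. It follows that every individual family covered by \cite{CRZ} tolerates perturbations of larger than quadratic order, although no such order works for all families. For H\"older error bounds we obtain sharp exponents, and for projections we characterize the tolerance of relative errors (Theorem \ref{thm:power}).

The main tool is a Lipschitz function which decreases at every unperturbed step by the amount \eqref{eq:orders}, whatever the weights are (Lemma \ref{lem:Lyapunov}). A variant of it bounds sums of powers of the displacements (Theorem \ref{thm:GT}). This extends results of G\"unt\"urk and Thao \cite{GT} for subspaces and of Bauschke and Tung \cite{BT} for polyhedral cones.

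\subsection{Paper layout}

Section \ref{sec:notation} fixes the notation. The perturbed method is described and illustrated in Section \ref{sec:method}, and Section \ref{sec:related} compares it with earlier work. Convergence is proved in Section \ref{sec:convergence} and sharpness in Section \ref{sec:sharp}. Section \ref{sec:power} treats H\"older and linear error bounds.

\section{Notation and basic definitions}\label{sec:notation}

Let $X$ be a real Hilbert space. The closed ball with center $x$ and radius $R\in[0,\infty]$ is $B[x,R]$, and $P_C$ is the orthogonal projection onto a nonempty closed convex set $C$. An operator $T:X\to X$ which has fixed points is a \emph{cutter} if $\langle x-T(x),q-T(x)\rangle\le0$ for every $x\in X$ and every fixed point $q$. Its fixed point set is closed and convex \cite{BC}. Orthogonal projections, subgradient projections and firmly nonexpansive operators with a fixed point are cutters.

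We fix cutters $T_i$, $i\in I:=\{1,\dots,m\}$, with fixed point sets $Q_i$, and assume that $Q:=\bigcap_{i\in I}Q_i\ne\emptyset$. For $i\in I$ and $J\subseteq I$ put
\[
r_i(x):=\|T_i(x)-x\|,\qquad Q_J:=\bigcap_{i\in J}Q_i,\qquad d_J(x):=d(x,Q_J),
\]
where $Q_\emptyset:=X$. A \emph{weight function} is a map $w:I\to[0,1]$ whose values sum to $1$, and $T_w:=\sum_iw(i)T_i$.

For $q\in Q_i$ the cutter inequality reads $\langle x-q,T_i(x)-x\rangle\le-r_i(x)^2$. Hence
\begin{equation}\label{eq:rd}
r_i(x)\le d_J(x)\qquad(i\in J).
\end{equation}
Given $x$, $w$ and $\lambda\in[0,2]$, define the partial steps
\begin{equation}\label{eq:yJ}
y_J:=x+\lambda\sum_{i\in J}w(i)(T_i(x)-x),\qquad\text{so that}\quad
\|y_I-y_J\|\le\lambda\sum_{i\notin J}w(i)r_i(x).
\end{equation}
The point $y_J$ is a convex combination of $x$ and the points $x+\lambda(T_i(x)-x)$, $i\in J$. The cutter inequality and the convexity of the squared norm therefore give
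\begin{equation}\label{eq:Fejer}
\|y_J-q\|^2\le\|x-q\|^2-\lambda(2-\lambda)\sum_{i\in J}w(i)r_i(x)^2\qquad(q\in Q_J).
\end{equation}

A \emph{modulus} is a concave increasing homeomorphism $\omega$ of $[0,\infty)$ such that $\omega(t)\ge t$ for all $t$. Then $\omega(t)/t$ is nonincreasing, $\omega(t)-t$ is nondecreasing, and $\omega(Kt)\le K\omega(t)$ for $K\ge1$. Compositions of moduli are moduli, and $\omega^{[0]}$ denotes the identity. We say that the family has \emph{modulus $\omega$ on $B\subseteq X$} if
\begin{equation}\label{eq:EB}
d_J(x)\le\omega\Bigl(\max_{i\in J}r_i(x)\Bigr)\qquad(x\in B,\ \emptyset\ne J\subseteq I).
\end{equation}
By \eqref{eq:rd}, this implies
\begin{equation}\label{eq:EB2}
d_{J\cup\{i\}}(x)\le\omega\bigl(\max\{d_J(x),r_i(x)\}\bigr)\qquad(x\in B,\ J\subseteq I,\ i\in I).
\end{equation}
Let $\omega_0$ be a modulus such that $d(x,Q_i)\le\omega_0(r_i(x))$ for all $x\in B$ and $i\in I$, and put
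\begin{equation}\label{eq:phi}
\Omega:=\omega^{[m-1]}\circ\omega_0,\qquad \varphi(t):=\frac{t^2}{\Omega(t)}\quad(t>0),\qquad\varphi(0):=0.
\end{equation}
One may always take $\omega_0=\omega$, and for projections one may take $\omega_0(t)=t$. These two choices give \eqref{eq:orders}. Both $\varphi(t)$ and $\varphi(t)/t$ are nondecreasing.

\section{The perturbed BIP method}\label{sec:method}

\begin{alg}\label{alg:BIP}\textbf{BIP with perturbations governed by a modulus}

\medskip\noindent
\textbf{Input:} The cutters $(T_i)_{i\in I}$; a point $x^0\in X$; a number $\tau\in(0,1]$ and relaxation parameters $\lambda_k\in[0,2-\tau]$; arbitrary weight functions $w_k$; numbers $\varepsilon_k\ge0$ with $\varepsilon:=\sum_k\varepsilon_k<\infty$; a number $\sigma\in[d(x^0,Q)+\varepsilon,\infty]$; and moduli $\omega,\omega_0$ as in Section \ref{sec:notation} for the ball $B:=B[x^0,3\sigma]$.

\medskip\noindent
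\textbf{Iterative step:} For $k\ge0$ let
\begin{equation}\label{eq:BIP}
x^{k+1}:=x^k+\lambda_k(T_{w_k}(x^k)-x^k)+e^k,
\end{equation}
where $e^k\in X$ is subject only to
\begin{equation}\label{eq:error}
\|e^k\|\le c\,\Phi_k+\varepsilon_k,\qquad
\Phi_k:=\lambda_k\sum_{i\in I}w_k(i)\varphi(r_i(x^k)),\qquad
c:=\frac12\Bigl(\frac{\tau}{32}\Bigr)^m.
\end{equation}
\end{alg}

The terms $\varepsilon_k$ accommodate the usual summable errors. The case of interest is $\varepsilon_k=0$.

\begin{example}\label{ex:continuous}
Let $X=\R^n$, let the $T_i$ be continuous and let $\sigma<\infty$. Then a modulus exists automatically. Indeed, let $\mu(t)$ be the supremum of $d_J(x)$ over all $x\in B$ and $J\ne\emptyset$ with $\max_{i\in J}r_i(x)\le t$. This function is bounded, and by compactness $\mu(t)\to0$ as $t\to0$. Its least concave majorant $\bar\mu$ has the same two properties, and $\omega(t):=\bar\mu(t)+t$ satisfies \eqref{eq:EB}. Note that $\varphi(t)/t^2\to\infty$ as $t\to0$.
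\end{example}

\begin{example}\label{ex:semialgebraic}
If, in addition, the $T_i$ are semialgebraic, then the {\L}ojasiewicz inequality \cite[Section 2.6]{BCR} allows $\omega(t)=\kappa(t^\gamma+t)$ for some $\kappa\ge1$ and $\gamma\in(0,1]$. With $\omega_0=\omega$, the function $\varphi(t)$ is of order $t^{2-\gamma^m}$ near $0$.
\end{example}

\begin{example}\label{ex:polyhedra}
For projections onto polyhedra, Hoffman's bound \cite{Hoffman} gives \eqref{eq:EB} on all of $X$ with $\omega(t)=\kappa t$. Then $\varphi(t)=\kappa^{1-m}t$, so \eqref{eq:error} permits a fixed relative error. One may take $\sigma=\infty$, and no estimate of $d(x^0,Q)$ is needed.
\end{example}

\begin{remark}\label{rem:summable}
Whether the perturbations in \cite{CRZ} are summable was left undecided in \cite[Remark 3.6]{CRZ}. They are. For finite $\sigma>d(x^0,Q)$, condition (3.3) of that paper implies
\[
\|e^k\|\le E_k:=\frac{\lambda_k(2-\lambda_k)}{8\sigma}\sum_iw_k(i)r_i(x^k)^2.
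\]
Let $q=P_Q(x^0)$. By \eqref{eq:Fejer} and induction, $\|x^{k+1}-q\|\le\|x^k-q\|-3E_k\le\sigma$, and so $\sum_k\|e^k\|\le d(x^0,Q)/3$. The perturbations \eqref{eq:error} will also turn out to be summable. This is the main difficulty, since the iterates are no longer Fej\'er monotone.
\end{remark}

\begin{remark}
The compositions in \eqref{eq:orders} are the price of unrestricted weights. Suppose that $w(i)\ge w_*>0$ for all $i$, that $\lambda\le2-\tau$, and that $x\in B$ and $r:=\max_ir_i(x)>0$. Then \eqref{eq:Fejer} and \eqref{eq:EB} give at once $d_I(y_I)\le d_I(x)-\frac12\lambda\tau w_*r^2/\omega(r)$. Thus one copy of $\omega$ suffices if the constant may depend on a lower bound for the weights.
\end{remark}

\section{Related results}\label{sec:related}

We list the results known to us which are closest to ours, and the ideas we borrow.

\textbf{(1)} The iteration \eqref{eq:BIP} with arbitrary weights is that of \cite{AC,CRZ}. Adaptive perturbations appeared earlier in the work of Censor and Reem \cite{CR} on sequential subgradient projections. Our improvement over \cite{CRZ} concerns the order of the perturbations as the residuals tend to zero. Since $c$ is small, the bound of \cite{CRZ} may be the larger one when the residuals are large.

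\textbf{(2)} Errors which are assumed in advance to be summable are treated by Combettes \cite{Combettes}, and, for the boundedness of products of projections onto affine subspaces, by Reem and Censor \cite{RC}. Inexact alternating projections for two sets are studied under transversality assumptions in \cite{KT,DL}. These results do not decide whether residual-dependent errors are summable under unrestricted weights.

\textbf{(3)} Requiring regularity of every subfamily, known as innate regularity, is an idea of Bauschke \cite{Bauschke}, who used it to prove the strong convergence of unrestricted products of relaxed projections. Condition \eqref{eq:EB} is a quantitative form of it. Steps 2 and 3 in the proof of Theorem \ref{thm:main} are in the spirit of \cite{AC,Bauschke}.

\textbf{(4)} H\"older error bounds and general moduli are used in \cite{BLT} and \cite{LL}, respectively, to derive rates of convergence for controls which visit the operators regularly. Exponents which compound along a chain are familiar from Sturm's error bounds \cite{Sturm}, and the sets in Theorem \ref{thm:sharp}(a) are modeled on the standard chains of inequalities $u_{l-1}\ge u_l^2$. In those chains the error bound itself deteriorates. In ours every subfamily keeps the modulus $\omega$, up to a constant, and only the tolerance deteriorates.

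\textbf{(5)} G\"unt\"urk and Thao \cite{GT} proved that $\sum_k\|x^{k+1}-x^k\|^p<\infty$ for all $p>0$ for unrestricted relaxed projections onto innately regular subspaces. Bauschke and Tung \cite{BT} extended this to polyhedral cones by a reduction to subspaces, and showed that for a line and a planar convex set it can fail for every $p<2$. Theorem \ref{thm:GT} contains both positive results and uses no linear or polyhedral structure.

\textbf{(6)} Kirchheim, Kopeck\'a and M\"uller \cite{KKM} controlled arbitrary products of projections onto lines through an auxiliary function on the space. We follow the same general strategy with a different function, which we have not seen elsewhere.

\section{The convergence theorem and its proof}\label{sec:convergence}

Put $\widehat I:=\{i\in I\mid\sum_k\lambda_kw_k(i)=\infty\}$ and $\widehat Q:=Q_{\widehat I}$.

\begin{theorem}\label{thm:main}
Every sequence generated by Algorithm \ref{alg:BIP} stays in $B$ and converges strongly to a point of $\widehat Q$. Moreover,
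\begin{equation}\label{eq:sums}
c\sum_{k=0}^\infty\Phi_k\le\frac{d(x^0,Q)}4+\varepsilon,\qquad
\sum_{k=0}^\infty\|e^k\|\le\frac{d(x^0,Q)}4+2\varepsilon.
\end{equation}
These conclusions hold even if \eqref{eq:error} is imposed only for those $k$ for which $x^k\in B$.
\end{theorem}

We first construct the Lyapunov function and prove three lemmas about it. Fix $K\ge1$ and let $\theta(t):=2\omega(Kt)$, which is a modulus. For a scale $s>0$ define radii by
\[
\rho_m(s):=s,\qquad\rho_l(s):=\theta^{-1}(\rho_{l+1}(s))\quad(1\le l<m),\qquad\rho_0(s):=0.
\]
They are continuous in $s$ and have the following properties.
\begin{itemize}
\item[(R1)] $\rho_l(s)\le\rho_{l+1}(s)/2$, because $\theta(t)\ge2t$.
\item[(R2)] $\rho_l(s)/s$ is nondecreasing, because for $l\ge1$ the function $\rho_l$ is the inverse of a modulus.
\item[(R3)] $\rho_{l+1}(s)^2-\rho_l(s)^2$ is strictly increasing. This is clear for $l=0$, and for $l\ge1$ it holds because $(\theta(t)-t)(\theta(t)+t)$ is strictly increasing.
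\end{itemize}
Define
\begin{equation}\label{eq:W}
W_s(x):=\min_{J\subseteq I}\bigl(d_J(x)^2-\rho_{|J|}(s)^2\bigr),\qquad
V(x):=\int_0^\infty\frac{W_s(x)+s^2}{s^2}\,ds.
\end{equation}
All radii are at most $s$, and $J=\emptyset$ and $J=I$ compete in the minimum. Hence
\begin{equation}\label{eq:Wbounds}
0\le W_s(x)+s^2\le\min\{s^2,d(x,Q)^2\},\qquad 0\le V(x)\le2d(x,Q).
\end{equation}

The following notation refers to a fixed point $x\in X$. For each $l\in\{0,\dots,m\}$ choose a set $J_l$ which minimizes $d_J(x)$ among the sets $J$ of cardinality $l$. Let $l(s)$ be the least $l$ for which $J_l$ attains the minimum in \eqref{eq:W}, and let $A_l:=\{s>0\mid l(s)=l\}$. Since $W_s(x)\le0$,
\begin{equation}\label{eq:inside}
d_{J_l}(x)\le\rho_l(s)\qquad(s\in A_l).
\end{equation}
A step of $T_i$ can increase $W_s$ only when $i\notin J_{l(s)}$. The first lemma shows that this happens only at scales where the step is much longer than the radius $\rho_{l(s)}(s)$.

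\begin{lemma}\label{lem:gap}
The function $l(\cdot)$ is nondecreasing, so each $A_l$ is an interval or is empty. If $x\in B$ and $r_i:=r_i(x)>0$, then there are $S_i>0$ and $l_i\in\{0,\dots,m-1\}$ such that
\begin{itemize}
\item[(a)] if $i\notin J_{l(s)}$, then $s\le S_i$ and $l(s)\le l_i$;
\item[(b)] $\rho_{l_i}(S_i)\le r_i/K$;
\item[(c)] $S_i\le2(2K)^{m-1}\Omega(r_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $s<s'$ and $l:=l(s)>l':=l(s')$. Minimality at $s$, (R3), and minimality at $s'$ give
\[
d_{J_l}(x)^2-d_{J_{l'}}(x)^2\le\rho_l(s)^2-\rho_{l'}(s)^2<\rho_l(s')^2-\rho_{l'}(s')^2\le d_{J_l}(x)^2-d_{J_{l'}}(x)^2,
\]
which is impossible. Thus $l(\cdot)$ is nondecreasing.

Let $\Sigma:=\{s>0\mid i\notin J_{l(s)}\}$. By \eqref{eq:rd} and \eqref{eq:inside}, $\Sigma$ contains $(0,r_i)$. Take $s\in\Sigma$ and write $l=l(s)$ and $J=J_l$. Comparing $J$ with $J\cup\{i\}$ in \eqref{eq:W} and using (R1), we get
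\[
d_{J\cup\{i\}}(x)^2\ge\rho_{l+1}(s)^2-\rho_l(s)^2>\rho_{l+1}(s)^2/4.
\]
If $l=0$, this gives $\rho_1(s)<2\omega_0(r_i)$. If $l\ge1$, then by \eqref{eq:EB2}
\[
\omega\bigl(\max\{d_J(x),r_i\}\bigr)>\rho_{l+1}(s)/2=\omega(K\rho_l(s)),
\]
and \eqref{eq:inside} forces $r_i>K\rho_l(s)$. So in both cases
\begin{equation}\label{eq:gap}
\rho_{l(s)}(s)\le r_i/K\quad\text{and}\quad\rho_1(s)\le2\omega_0(r_i)\qquad(s\in\Sigma).
\end{equation}
Let $S_i:=\sup\Sigma$ and $l_i:=\max_{s\in\Sigma}l(s)$, so that (a) holds. We have $s=\theta^{[m-1]}(\rho_1(s))$, and $\theta(at)\le2Ka\,\omega(t)$ for $a\ge1$. Hence the second inequality in \eqref{eq:gap} gives (c). Finally, $A_{l_i}\subseteq\Sigma$, and $S_i=\sup A_{l_i}$ by monotonicity. Letting $s\to S_i$ within $A_{l_i}$ in the first inequality gives (b).
\end{proof}

\begin{lemma}\label{lem:level}
Let $x,y,z\in X$, let $A_l\ne\emptyset$, and put $\kappa_l:=\sup_{s\in A_l}\rho_l(s)/s$. If $d_{J_l}(z)\le d_{J_l}(x)$, then
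\[
\int_{A_l}\frac{W_s(y)-W_s(x)}{s^2}\,ds\le4\kappa_l\|y-z\|-\int_{A_l}\frac{d_{J_l}(x)^2-d_{J_l}(z)^2}{s^2}\,ds.
\]
\end{lemma}

\begin{proof}
Write $\delta=d_{J_l}(x)$, $\delta'=d_{J_l}(z)$ and $h=\|y-z\|$, and let $s\in A_l$. Then $W_s(x)=\delta^2-\rho_l(s)^2$. Testing $W_s(y)$ with $\emptyset$ and with $J_l$ gives
\[
W_s(y)+\rho_l(s)^2\le\min\{\rho_l(s)^2,(\delta'+h)^2\}\le\delta'^2+2\delta h+\min\{\kappa_l^2s^2,h^2\}.
\]
Therefore
\[
W_s(y)-W_s(x)\le-(\delta^2-\delta'^2)+2\delta h+\min\{\kappa_l^2s^2,h^2\}.
\]
If $\delta>0$, then \eqref{eq:inside} shows that $\kappa_l>0$ and $A_l\subseteq[\delta/\kappa_l,\infty)$. Hence $\int_{A_l}2\delta h\,s^{-2}ds\le2\kappa_lh$, and this is trivially true if $\delta=0$. It remains to note that $\int_0^\infty\min\{\kappa_l^2s^2,h^2\}s^{-2}ds=2\kappa_lh$.
\end{proof}

\begin{lemma}[A common Lipschitz Lyapunov function]\label{lem:Lyapunov}
Let $K=16/\tau$. Then $V$ is $8$-Lipschitz on $X$. For all $x\in B$, all $\lambda\in[0,2-\tau]$ and all weight functions $w$,
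\begin{equation}\label{eq:descent}
V\bigl(x+\lambda(T_w(x)-x)\bigr)\le V(x)-16c\,\lambda\sum_{i\in I}w(i)\varphi(r_i(x)).
\end{equation}
\end{lemma}

\begin{proof}
All sums over $l$ below run over the indices with $A_l\ne\emptyset$. By (R1), $\kappa_l\le2^{l-m}$. Applying Lemma \ref{lem:level} with $z=x$ and summing over $l$, we obtain $V(y)-V(x)\le8\|y-x\|$ for all $x,y\in X$.

Now let $x\in B$ and write $r_i=r_i(x)$. By \eqref{eq:Fejer} with $q=P_{Q_{J_l}}(x)$,
\[
d_{J_l}(x)^2-d_{J_l}(y_{J_l})^2\ge\lambda\tau\sum_{i\in J_l}w(i)r_i^2.
\]
Apply Lemma \ref{lem:level} with $y=y_I$ and $z=y_{J_l}$, use \eqref{eq:yJ}, sum over $l$, and collect the terms belonging to each $i$. This gives
\begin{equation}\label{eq:balance}
V(y_I)-V(x)\le\lambda\sum_{i:\,r_i>0}w(i)\Biggl(4r_i\sum_{l:\,i\notin J_l}\kappa_l-\tau r_i^2\int_{\{s\,\mid\, i\in J_{l(s)}\}}\frac{ds}{s^2}\Biggr).
\end{equation}
Fix $i$ with $r_i>0$. By Lemma \ref{lem:gap}(a), the domain of integration contains $(S_i,\infty)$, so the integral is at least $1/S_i$. If $i\notin J_l$ and $A_l\ne\emptyset$, then $l\le l_i$ and $A_l\subseteq(0,S_i]$. By (R2), (R1) and Lemma \ref{lem:gap}(b),
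\[
\kappa_l\le\frac{\rho_l(S_i)}{S_i}\le2^{l-l_i}\frac{r_i}{KS_i}.
\]
Consequently, by Lemma \ref{lem:gap}(c), the expression in parentheses in \eqref{eq:balance} is at most
\[
\Bigl(\frac8K-\tau\Bigr)\frac{r_i^2}{S_i}=-\frac{\tau r_i^2}{2S_i}\le-\frac{\tau}{4(2K)^{m-1}}\varphi(r_i)=-16c\,\varphi(r_i).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
There are three steps.

\step{Step 1: the iterates stay in $B$ and \eqref{eq:sums} holds.}
Suppose that $x^0,\dots,x^{N-1}\in B$. By Lemma \ref{lem:Lyapunov} and \eqref{eq:error}, for $k<N$,
\[
V(x^{k+1})\le V(x^k)-16c\,\Phi_k+8\|e^k\|\le V(x^k)-8c\,\Phi_k+8\varepsilon_k.
\]
Summing and using \eqref{eq:Wbounds}, we obtain both inequalities in \eqref{eq:sums} for the sums over $k<N$. With $q=P_Q(x^0)$, inequality \eqref{eq:Fejer} gives $\|x^N-q\|\le d(x^0,Q)+\sum_{k<N}\|e^k\|$. Hence $\|x^N-x^0\|\le\frac94d(x^0,Q)+2\varepsilon\le3\sigma$, and the assertion follows by induction.

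\step{Step 2: the sequence converges.}
Let $J$ be maximal, under inclusion, among the subsets of $I$ for which $\liminf_kd_J(x^k)=0$. The empty set is one such subset. By maximality and \eqref{eq:EB2}, there are $\delta>0$ and $k_0$ such that
\begin{equation}\label{eq:far}
k\ge k_0,\quad d_J(x^k)<\delta\quad\Longrightarrow\quad r_i(x^k)\ge\delta\ \text{ for all }i\notin J.
\end{equation}
For $t\ge\delta$ we have $t\le(\Omega(\delta)/\delta)\varphi(t)$. Put $\eta_k:=(\Omega(\delta)/\delta)\Phi_k+\|e^k\|$, which is summable by Step 1. Whenever $k$ satisfies the premise of \eqref{eq:far}, relations \eqref{eq:yJ} and \eqref{eq:Fejer} give
\begin{equation}\label{eq:quasi}
\|x^{k+1}-q\|\le\|x^k-q\|+\eta_k\qquad(q\in Q_J).
\end{equation}
Given $\eta\in(0,\delta/2)$, choose $N\ge k_0$ with $d_J(x^N)<\eta$ and $\sum_{k\ge N}\eta_k<\eta$, and let $q=P_{Q_J}(x^N)$. By induction, \eqref{eq:quasi} applies to every $k\ge N$, and $\|x^k-q\|<2\eta<\delta$ for all these $k$. So $(x^k)$ is a Cauchy sequence, and its limit lies in $Q_J$.

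\step{Step 3: the limit lies in $\widehat Q$.}
Let $i\notin J$. By \eqref{eq:far}, $\Phi_k\ge\lambda_kw_k(i)\varphi(\delta)$ for all large $k$. Since $\sum_k\Phi_k<\infty$, we get $i\notin\widehat I$. Thus $\widehat I\subseteq J$ and $Q_J\subseteq\widehat Q$.
\end{proof}

\section{The sharpness theorem and its proof}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $\omega$ be any modulus. Put $\psi_N(t):=t^2/\omega^{[N]}(t)$ and $\psi_N(0):=0$.
\begin{itemize}
\item[(a)] For every $m\ge2$ there are $m$ orthogonal projections in $\R^m$, with $0\in Q$ and with modulus $2m^2\omega$ on the whole space, which have the following property. Every neighborhood of $0$ contains a constant sequence outside $Q$ which satisfies \eqref{eq:BIP} with $\lambda_k=1$, constant positive weights, and
\[
\|e^k\|\le72^{m-1}\sum_iw_k(i)\psi_{m-1}(r_i(x^k)).
\]
\item[(b)] For every $m\ge1$ there are $m$ continuous cutters on $\R^{m+1}$, with $0\in Q$ and with modulus $2m^2\omega$ on the whole space, which have the following property. Every neighborhood of $0$ contains a nonconvergent sequence which satisfies \eqref{eq:BIP} with $\lambda_k=1$, one operator in each step, and
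\[
\|e^k\|\le3^m\sum_iw_k(i)\psi_m(r_i(x^k)).
\]
\end{itemize}
\end{theorem}

Since $(2m^2\omega)^{[N]}\le(2m^2)^N\omega^{[N]}$, Theorem \ref{thm:main} applies to the same two families once the factors $72^{m-1}$ and $3^m$ are replaced by $\frac12(64m^2)^{-m}$. So convergence and failure are separated by a factor which depends only on $m$.

In both proofs $g:=\omega^{-1}$. This function is convex and increasing, and $g(t)\le t$. Coordinates are numbered from $0$, and $b_0,b_1,\dots$ is the standard basis.

\begin{proof}[{\bf Proof of Theorem \ref{thm:sharp}(a)}]
Let $n=m-1$ and index the sets by $0,\dots,n$. Let $h:\R\to\R$ vanish on $(-\infty,0]$, agree with $g$ at all integer powers of $2$, and be affine between consecutive powers. Then $h$ is convex and $g(t)\le h(t)\le t$ for $t\ge0$, so all its slopes lie in $[0,1]$. Define the closed convex sets
\[
Q_0:=\{u\mid u_0\le0\},\qquad Q_l:=\{u\mid h(u_l)\le\min\{u_0,u_{l-1}\}\}\quad(1\le l\le n),
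\]
and let $T_l=P_{Q_l}$.

\step{Step 1: the modulus.}
Let $x\in\R^m$ and $r=\max_{l\in J}r_l(x)$. The case $J=\{0\}$ is trivial, so assume that $J':=J\setminus\{0\}\ne\emptyset$. As $h$ is $1$-Lipschitz,
\begin{equation}\label{eq:violation}
0\le h(x_l)\le\min\{x_0,x_{l-1}\}+2r\qquad(l\in J').
\end{equation}
If $0\in J$, then
\[
Q_J=\{u\mid u_0=0,\ \text{and }u_l\le0\le u_{l-1}\text{ for all }l\in J'\},
\]
which is a product of intervals. We have $x_0\le r$, and \eqref{eq:violation} gives $x_0,x_{l-1}\ge-2r$ and $x_l\le\omega(3r)\le3\omega(r)$ for $l\in J'$. Hence $d_J(x)\le3\sqrt m\,\omega(r)$. If $0\notin J$, put $u_l:=x_l+2r(n-l)$ for $0\le l\le n$. For $l\in J$,
\[
h(u_l)\le\min\{x_0,x_{l-1}\}+2r(n-l+1)\le\min\{u_0,u_{l-1}\}.
\]
Thus $u\in Q_J$ and $d_J(x)\le2n\sqrt m\,r$. In all cases $d_J(x)\le2m^2\omega(r)$.

\step{Step 2: the point and its projections.}
Let $a_n$ be an arbitrarily small power of $2$. For $l=n,\dots,1$ let $a_{l-1}$ be the power of $2$ in $(g(a_l)/12,g(a_l)/6]$. Put $x:=(a_0,\dots,a_n)$. Then $\|x\|\le2a_n$, $x\notin Q_0$ and $\omega^{[n]}(a_0)\le a_n$.

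Let $p^l:=x-T_l(x)$. Clearly $p^0=\nu_0b_0$, where $\nu_0:=a_0=r_0(x)$. Fix $l\ge1$ and let $t$ be coordinate $l$ of $T_l(x)$. The projection raises coordinates $0$ and $l-1$ to $h(t)$, if they are smaller, and leaves the remaining coordinates unchanged. Thus
\[
p^l=\nu_lb_l-\mu_lb_{l-1}-\alpha_lb_0,\qquad\nu_l:=a_l-t,\quad\mu_l:=(h(t)-a_{l-1})_+,
\]
where $\alpha_l:=(h(t)-a_0)_+$ for $l\ge2$ and $\alpha_1:=0$. The number $t$ minimizes the convex function $\nu_l^2+\mu_l^2+\alpha_l^2$. Hence
\[
\nu_l=(\mu_l+\alpha_l)\xi\qquad\text{for some }\xi\in\partial h(t)\subseteq[0,1].
\]
It follows that $0\le\nu_l\le2h(t)$ and $g(a_l)=h(a_l)\le h(t)+\nu_l\le3h(t)$. Therefore $a_{l-1}\le h(t)/2$, and so $\mu_l\ge h(t)/2\ge\alpha_l/2$. Since $h(t)>0$, we have $\xi>0$ and $\nu_l>0$. In particular $t<a_l$, so $\xi$ is at most the slope of $h$ on $[a_l/2,a_l]$. That slope is at most $2g(a_l)/a_l\le24a_{l-1}/a_l$. Altogether,
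\begin{equation}\label{eq:72}
0<\nu_la_l\le72\,\mu_la_{l-1}\qquad(1\le l\le n).
\end{equation}

\step{Step 3: the weights.}
The equations
\[
w(l-1)\nu_{l-1}=w(l)\mu_l\quad(2\le l\le n),\qquad
w(0)\nu_0=w(1)\mu_1+\sum_{l=1}^nw(l)\alpha_l
\]
determine a positive weight function $w$. They say that all coordinates of $e:=\sum_lw(l)p^l=x-T_w(x)$ vanish except the last one, so $\|e\|=w(n)\nu_n$. They also give $w(l)\mu_l\le w(l-1)\nu_{l-1}$ for all $l\ge1$. Hence, by \eqref{eq:72}, $w(l)\nu_la_l\le72\,w(l-1)\nu_{l-1}a_{l-1}$. Iterating,
\[
\|e\|\le72^nw(0)\frac{a_0^2}{a_n}\le72^nw(0)\psi_n(r_0(x)).
\]
Now take $x^k=x$, $w_k=w$ and $e^k=e$ for all $k$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sharp}(b)}]
For $1\le l\le m$, the operator $T_l$ changes only the coordinates $u_{l-1}$ and $u_l$. In terms of $\zeta=u_l+\mathrm iu_{l-1}\in\mathbb C$, it fixes $\zeta=0$ and otherwise acts by
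\[
\zeta\mapsto(\cos\vartheta)\exp(\mathrm i\vartheta)\,\zeta,\qquad
\sin\vartheta=\frac{g(|\zeta|)}{2|\zeta|},\qquad0<\vartheta\le\frac\pi6.
\]
This operator is continuous and $Q_l=\{u\mid u_{l-1}=u_l=0\}$. The step is orthogonal to the new value of $\zeta$, so $T_l$ is a cutter. Moreover $r_l=g(|\zeta|)/2$, and hence $d(x,Q_l)\le2\omega(r_l(x))$. Since the $Q_l$ are coordinate subspaces, $d_J(x)^2\le\sum_{l\in J}d(x,Q_l)^2$. This gives the required modulus.

If $m=1$, use the error $(1-\cos\vartheta)\exp(\mathrm i\vartheta)\zeta$. Its norm is at most $|\zeta|\sin^2\vartheta=r_1^2/|\zeta|\le\psi_1(r_1)$. Any nonzero starting point then rotates forever by a fixed angle. From now on $m\ge2$.

\step{Step 1: runs and their yields.}
Fix $a>0$ and put $a_m:=a$ and $a_{l-1}:=g(a_l)$. Then $\omega^{[m]}(a_0)=a$. As $\psi_m$ is nondecreasing,
\begin{equation}\label{eq:yield}
\psi_m(t)\ge\min\{t,a_0\}^2/a\qquad(t\ge0).
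\end{equation}
A \emph{run} is a finite succession of exact steps $u\mapsto T_i(u)$. Its \emph{yield} is the sum of $\min\{r,a_0\}^2$ over its step lengths $r$. Say that $x$ \emph{leads to $y$ at level $l$ with yield $E$} if for every $\eta>0$ some run from $x$, using only $T_1,\dots,T_l$, ends within $\eta$ of $y$ and has yield greater than $E-\eta$.

This relation is preserved under limits of the pair $(y,E)$. It is also transitive, with the yields adding up. To see this, choose the second run first, and note that for a fixed list of indices the endpoint and the yield depend continuously on the starting point.

\step{Step 2: for $0<t\le a_l$, the point $tb_l$ leads to $0$ at level $l$ with yield $3^{1-l}t^2$.}
For $l=1$, iterate $T_1$. Each step has length $r=g(|\zeta|)/2\le a_0$ and reduces $|\zeta|^2$ by $r^2$. Thus $\zeta\to0$, and the yields tend to $t^2$.

Suppose that $l\ge2$ and that the assertion holds for $l-1$. With $r:=g(t)/2$ and $t':=t-r^2/t$ we have
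\[
T_l(tb_l)=t'b_l+(r\cos\vartheta)b_{l-1},\qquad0<r\cos\vartheta\le a_{l-1},\qquad\cos^2\vartheta\ge\tfrac34.
\]
The operators $T_1,\dots,T_{l-1}$ commute with translations along $b_l$. Since $3^{2-l}\cdot\frac34\ge2\cdot3^{1-l}$, the induction hypothesis shows that
\begin{equation}\label{eq:transfer}
T_l(tb_l)\text{ leads to }t'b_l\text{ at level }l-1\text{ with yield }2\cdot3^{1-l}r^2.
\end{equation}
As $t^2-t'^2\le2r^2$, the point $tb_l$ leads to $t'b_l$ at level $l$ with yield $3^{1-l}(t^2-t'^2)$. The iterates of the map $t\mapsto t'$ are positive and decrease to $0$. Transitivity and passage to the limit complete the induction.

\step{Step 3: a periodic orbit.}
Let $y:=T_m(ab_m)$, $r:=g(a)/2$ and $\eta>0$. By \eqref{eq:transfer}, some run from $y$ which uses only $T_1,\dots,T_{m-1}$ has yield at least $3^{1-m}r^2$ and ends within $\eta$ of $(a-r^2/a)b_m$. By \eqref{eq:yield}, the permitted error sizes along this run add up to more than $r^2/a$. Insert permitted errors which are nonnegative multiples of $b_m$ and whose sum is $(r^2/a)b_m$. They do not alter the residuals of $T_1,\dots,T_{m-1}$, and the perturbed run ends at a point $x'$ within $\eta$ of $ab_m$.

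Now apply $T_m$ with the error $y-T_m(x')$. As $\eta\to0$ this error tends to $0$, while its permitted size tends to $3^m\psi_m(r)>0$. So for small $\eta$ it is permitted, and also $x'\ne y$. We are back at $y$, and repetition produces a nonconstant periodic sequence. Exact steps do not increase the norm, so this sequence lies in $B[0,2a]$.
\end{proof}

\begin{remark}
Let $\phi(t)/t^2\to\infty$ as $t\to0$. Taking a concave majorant as in Example \ref{ex:continuous}, we find a modulus with $72t^2/\omega(t)\le\phi(t)$ for small $t$. By Theorem \ref{thm:sharp}(a), errors of size $\phi$ can stall the method already for two projections in the plane. In this sense the quadratic order of \cite{CRZ} is optimal for the class of all families, although by Example \ref{ex:continuous} it is optimal for none of them.
\end{remark}

\section{H\"older and linear error bounds}\label{sec:power}

Let $\gamma\in(0,1]$. Call the family \emph{$\gamma$-regular} if for every bounded set $D$ there is $\kappa$ such that $d_J\le\kappa\max_{i\in J}r_i^\gamma$ on $D$ for all nonempty $J\subseteq I$. For projections, $1$-regularity means that every subfamily of the sets is boundedly linearly regular. Say that the family \emph{tolerates the exponent $p>0$} if for every bounded set $D$ there is $c'>0$ such that every sequence \eqref{eq:BIP} with $x^0\in D$, $\lambda_k=1$, arbitrary weights and
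\[
\|e^k\|\le c'\sum_iw_k(i)r_i(x^k)^p
\]
converges strongly to a point of $\widehat Q$. In this section $N:=m$ for general cutters, and $N:=m-1$ for $m\ge2$ orthogonal projections.

\begin{theorem}\label{thm:power}
\begin{itemize}
\item[(a)] Every $\gamma$-regular family tolerates the exponent $2-\gamma^N$.
\item[(b)] In each of the two classes, some $\gamma$-regular family tolerates no smaller exponent.
\item[(c)] A family of projections which tolerates the exponent $2-\gamma$ is $\gamma$-regular.
\end{itemize}
In particular, a family of projections tolerates the exponent $1$ if and only if every subfamily is boundedly linearly regular. Two projections tolerate the exponent $2-\gamma$ if and only if they are $\gamma$-regular.
\end{theorem}

\begin{proof}
(a) Choose a finite $\sigma\ge\sup_{x\in D}d(x,Q)$. On the bounded set $\bigcup_{x\in D}B[x,3\sigma]$ the family has a modulus $\omega(t)=\kappa(t^\gamma+t)$, and the residuals are bounded there by \eqref{eq:rd}. On a bounded interval, $\omega^{[N]}(t)$ is at most a constant multiple of $t^{\gamma^N}$. Now apply Theorem \ref{thm:main}, including its last assertion.

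(b) Apply Theorem \ref{thm:sharp} with $\omega(t)=t^\gamma+t$, for which $\psi_N(t)\le t^{2-\gamma^N}$. Given $p<2-\gamma^N$ and $c'>0$, we have $72^m\psi_N(t)\le c't^p$ for all small $t$. The residuals along the sequences of that theorem can be made as small as we wish, by \eqref{eq:rd}.

(c) Fix a bounded set $D$ and $J\ne\emptyset$. Let $c'$ correspond to the bounded set $D':=\bigcup_{x\in D}B[x,d_J(x)]$, and let $w$ be the uniform weight function on $J$. The function $f:=\sum_iw(i)r_i^2$ is differentiable, with $\nabla f(y)=2(y-T_w(y))$. For $y\in D'\setminus Q_J$, the constant sequence $y$ with weights $w$ does not converge to a point of $\widehat Q=Q_J$. Its error $y-T_w(y)$ must therefore satisfy
\[
\|y-T_w(y)\|>c'\sum_iw(i)r_i(y)^{2-\gamma}\ge\frac{c'}mf(y)^{1-\gamma/2}.
\]
So $G:=f^{\gamma/2}$ satisfies $\|\nabla G\|\ge\gamma c'/m$ on $D'\setminus Q_J$.

Let $x\in D\setminus Q_J$ and $L:=2G(x)/d_J(x)$. Since $G$ is continuous and nonnegative, Ekeland's principle \cite{Ekeland} gives a point $y$ with $\|y-x\|\le G(x)/L=d_J(x)/2$ which minimizes $G+L\|\cdot-y\|$. Then $y\in D'\setminus Q_J$ and $\|\nabla G(y)\|\le L$. Hence
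\[
d_J(x)\le\frac{2m}{\gamma c'}G(x)\le\frac{2m}{\gamma c'}\max_{i\in J}r_i(x)^\gamma.\qedhere
\]
\end{proof}

The last result concerns the unperturbed sequential method. It is obtained by integrating the functions $W_s$ against a different weight.

\begin{theorem}\label{thm:GT}
Let $x^{k+1}=x^k+\lambda_k(T_{i_k}(x^k)-x^k)$, where the indices $i_k\in I$ are arbitrary and $\lambda_k\in[\tau,2-\tau]$ for some $\tau\in(0,1]$. Put $t_k:=r_{i_k}(x^k)$. Suppose that the family has a modulus on $B=B[x^0,2d(x^0,Q)]$, and let $\Omega$ be as in \eqref{eq:phi}. Then for every $\beta\in(0,2)$ there is a constant $C$, depending only on $m$, $\tau$ and $\beta$, such that
\begin{equation}\label{eq:GT}
\sum_{k:\,t_k>0}\frac{t_k^2}{\Omega(t_k)^\beta}\le C\,d(x^0,Q)^{2-\beta}.
\end{equation}
In particular, for a $\gamma$-regular family $\sum_k\|x^{k+1}-x^k\|^p<\infty$ for all $p>2-2\gamma^N$. For a $1$-regular family this holds for all $p>0$.
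\end{theorem}

\begin{proof}
By \eqref{eq:Fejer} the sequence stays in $B$. Construct $W_s$ with a number $K\ge1$ such that $K^2\ge2\beta/(\tau(2-\beta))$. By \eqref{eq:Wbounds},
\[
0\le V_\beta(x):=\int_0^\infty\frac{W_s(x)+s^2}{s^{1+\beta}}\,ds\le\frac{2\,d(x,Q)^{2-\beta}}{\beta(2-\beta)}.
\]
Let $t_k>0$ and apply Lemma \ref{lem:gap} with $x=x^k$ and $i=i_k$. If $i\in J_{l(s)}$, which is the case for all $s>S_i$, then \eqref{eq:Fejer} gives
\[
W_s(x^{k+1})-W_s(x^k)\le-\lambda_k(2-\lambda_k)t_k^2\le-\tau t_k^2.
\]
If $i\notin J_{l(s)}$, then $s\le S_i$ and $l(s)\le l_i$. Since $W_s\le0$, properties (R1), (R2) and Lemma \ref{lem:gap}(b) give
\[
W_s(x^{k+1})-W_s(x^k)\le\rho_{l(s)}(s)^2\le\rho_{l_i}(s)^2\le\Bigl(\frac{s\,t_k}{KS_i}\Bigr)^2.
\]
Integrating, we obtain
\[
V_\beta(x^{k+1})-V_\beta(x^k)\le\Bigl(\frac1{K^2(2-\beta)}-\frac\tau\beta\Bigr)\frac{t_k^2}{S_i^\beta}\le-\frac{\tau}{2\beta}\,\frac{t_k^2}{S_i^\beta}.
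\]
Lemma \ref{lem:gap}(c) and summation over $k$ yield \eqref{eq:GT}.

For a $\gamma$-regular family, $\Omega(t_k)$ is at most a constant multiple of $t_k^{\gamma^N}$, as in the proof of Theorem \ref{thm:power}(a). Given $p\in(2-2\gamma^N,2)$, take $\beta=(2-p)/\gamma^N$ and use $\|x^{k+1}-x^k\|\le2t_k$. Larger values of $p$ follow because the displacements are bounded.
\end{proof}

\begin{remark}
We close with three matters which are not settled here. First, the examples of Theorem \ref{thm:sharp} need dimension at least $m$ or $m+1$. We expect that fewer compositions suffice when the dimension is much smaller than $m$, but we have not proved this. Second, our sharpness is a worst-case statement over all families with a given modulus. For an individual family of three or more projections which is not $1$-regular, Theorem \ref{thm:power} only brackets the best exponent. Third, we have not tried to optimize the dependence of the constants on $m$.
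\end{remark}

\end{document}
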